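\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\Pred}{\mathcal P}
\newcommand{\PR}{\mathcal R}
\newcommand{\True}{\mathtt{True}}
\newcommand{\Equal}{\mathtt{Equal}}
\newcommand{\Frag}{\mathcal F_{\leq 2}^{\{1,2\}}}
\newcommand{\UFrag}{\mathcal U_{\leq 2}^{\{1,2\}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}

\title{A Short Proof of the Expressivity Theorem\\ for Hierarchical Rule Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Glanois et al.\ that three proto-rules generate
the same hypothesis space as all function-free definite Horn clauses with unary and binary
predicates and at most two body atoms. The original proof lists meta-rules through five
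nested fragments. We replace these lists by one induction on the number of variables,
whose two terminal cases are the two proto-rules with a binary head. The same argument
gives both parts of the theorem, with and without equality.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In inductive logic programming (ILP), a learner that builds its rules from templates can
only find what those templates generate. The Hierarchical Rule Induction model of
\citet{glanois} rests on a set $\PR_0$ of three templates, called \emph{proto-rules}.
Their main theorem justifies this choice: given the predicates $\True$ and $\Equal$, the
set $\PR_0$ is exactly as expressive as the whole fragment of clauses with unary and
binary predicates and at most two body atoms.

Their proof, the only one we know of, passes through the duplicate-free, two-connected,
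Datalog, connected and unrestricted fragments in turn. At each stage it lists the new
meta-rules up to symmetry and reduces them one by one. The reader has to check twenty-two
reductions, and also that the five lists are exhaustive.

In this paper, we show that this classification can be avoided. We treat the head and the
two body atoms alike, as three edges of a graph whose vertices are the variables. One
resolution step can detach an end of any edge and move it to a new vertex. Read backwards,
this step removes a variable that occurs only once. Repeating it leaves either a triangle
or three parallel edges, and these two graphs are proto-rules of $\PR_0$.

\paragraph{Contributions}
The proof has two ingredients (see Section~\ref{sec:analysis}):
(1) five instances of $\PR_0$ that edit one atom of a clause and leave the others
unchanged,
(2) an induction of a few lines that replaces the enumeration and needs no notion of
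connectedness.
We also verify that the hypothesis space is closed under resolution, a fact that the
original argument uses without proof. No outside result is needed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}\label{sec:related}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Proto-rules}
The theorem and its setting are due to \citet{glanois}, and so are the elementary devices
that we use: padding a body with $\True$, obtaining permutation and projection from
$\True$, and expressing a repeated variable with $\Equal$. The rule
$P(X,Y)\leftarrow Q(X,Z)$ also appears in their proof, as a case to be derived. In
contrast, we apply it to heads and body atoms as the step of an induction.

\paragraph{Reduction of meta-rules}
\citet{cm14} found small sets of meta-rules that entail whole fragments.
\citet{ct20} computed reduced sets with respect to derivability by resolution, which is
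the notion used here. \citet{tc19} encoded clauses as graphs to determine when long bodies
can be derived from short ones. These works do not concern $\PR_0$ or a built-in equality.

\paragraph{Graph algebras}
Reading binary atoms as edges is standard in the calculus of relations. \citet{cp17}
showed that the graphs of treewidth at most two form a free algebra under series
composition, parallel composition, converse and two constants, and \citet{dp18} reproved
this by graph rewriting. Our removal of vertices of degree one is in the spirit of such
reductions. With only three edges, however, a count of edge ends is all that we need.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}\label{sec:background}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We recall the definitions of \citet[Appendix~A]{glanois}. A few conventions that are
tacit there are made explicit here and discussed in Appendix~\ref{app:conventions}.

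\paragraph{Notations}
The set of all predicates is $\Pred$, and $\Pred_0\subseteq\Pred$ is the set of initial
ones. A \emph{clause} has the form
$\mathsf H\leftarrow\mathsf B_1\land\dots\land\mathsf B_k$ with $k\ge0$, where all
arguments are variables. Bodies are multisets, and clauses are taken up to renaming of
variables.

The predicates $\True$ and $\Equal$ are built in, occur only in bodies, and are always
simplified away: $\True$ is deleted, and $\Equal(U,V)$ is deleted after identifying $U$
with $V$. Apart from them, $\Pred$ contains at least one binary predicate, which may be an
auxiliary one.

\paragraph{Proto-rules}
The set $\PR_0$ consists of
\[
\begin{array}{llcl}
\mathfrak A: & \mathrm H(X)   &\leftarrow& \overline{\mathrm B}_1(X,Y)\land\overline{\mathrm B}_2(Y,X),\\[2pt]
\mathfrak B: & \mathrm H(X,Y) &\leftarrow& \overline{\mathrm B}_1(X,Z)\land\overline{\mathrm B}_2(Z,Y),\\[2pt]
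\mathfrak C: & \mathrm H(X,Y) &\leftarrow& \overline{\mathrm B}_1(X,Y)\land\overline{\mathrm B}_2(Y,X).
\end{array}
\]
An \emph{instance} is obtained by substituting predicates of $\Pred$, not necessarily
distinct, for $\mathrm H,\mathrm B_1,\mathrm B_2$. The overline discards surplus
arguments: $\overline Q(U,V)$ stands for $Q(U,V)$, $Q(U)$ or $Q$ when $Q$ has arity $2$,
$1$ or $0$, respectively.

\paragraph{Binary Resolution}
Let $C$ and $D$ be clauses with disjoint variables, and let $\mathsf B$ be a body atom of
$C$ with the same predicate as the head of $D$. The \emph{resolvent} $C\odot D$ on
$\mathsf B$ is obtained by replacing $\mathsf B$ with the body of $D$, and identifying
each argument of $\mathsf B$ with the corresponding argument of the head of $D$. Since all
arguments are variables, this identification is the most general unifier.

\begin{definition}
For a set $\mathcal T$ of clauses, let $\mathcal T_0=\mathcal T$, and let $\mathcal T_n$
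consist of the resolvents $C\odot D$ and $D\odot C$ with $C\in\mathcal T_{n-1}$ and
$D\in\mathcal T$. The \emph{Horn closure} of $\mathcal T$ is
$\mathcal T^*=\bigcup_{n\ge0}\mathcal T_n$.
\end{definition}

\paragraph{Hypothesis Space}
The hypothesis space $\PR_0[\Pred]$ is the Horn closure of the set of instances of
$\PR_0$. Let $\mathcal F_\Pred$ be the set of clauses over $\Pred$ with a unary or binary
head and at most two body atoms, each of arity at most two.\footnote{If $\True$ is the
only zero-ary predicate, then all atoms are unary or binary. Any other zero-ary predicate
can enter the body of an instance of $\PR_0$, so it has to be admitted here too.}
Let $\mathcal U_\Pred\subseteq\mathcal F_\Pred$ consist of the \emph{duplicate-free}
clauses, in which no atom repeats a variable. Their Horn closures are written
$\Frag[\Pred]$ and $\UFrag[\Pred]$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
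\section{Expressivity Analysis}\label{sec:analysis}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Main Result}

We prove the theorem in the full two-part form given in Appendix~A of \citet{glanois}.

\begin{theorem}[Glanois et al.]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[$(i)$] If $\True\in\Pred_0$, then $\PR_0[\Pred]\supseteq\UFrag[\Pred]$.
\item[$(ii)$] If $\True,\Equal\in\Pred_0$, then $\PR_0[\Pred]=\Frag[\Pred]$.
\end{enumerate}
\end{theorem}

Their duplicate-free fragment is defined inside the two-connected one. We impose no such
restriction, so $(i)$ implies their statement.

Before the proof, here is an example. The clause $P(X)\leftarrow Q(X,X)\land R(Y,Z)$ is
neither connected nor duplicate-free. It is derived in four resolution steps, each of
which changes a single atom:
\[
\begin{array}{lcll}
S(X,Y)&\leftarrow&Q(X,Y)\land R(Y,X)&\quad\text{instance of }\mathfrak C\\
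S(X,Y)&\leftarrow&Q(X,Y)\land R(Y,Z)&\quad\textit{detach}\\
S(X,Y)&\leftarrow&Q(X,W)\land R(Y,Z)&\quad\textit{detach}\\
S(X,Y)&\leftarrow&Q(X,X)\land R(Y,Z)&\quad\textit{loop}\\
P(X)  &\leftarrow&Q(X,X)\land R(Y,Z)&\quad\textit{drop}
\end{array}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

Throughout, we assume $\True\in\Pred_0$.

\begin{claim}\label{claim:edit}
Let $S(U,V)$ be the head or a body atom of a clause $C\in\PR_0[\Pred]$. Replacing this
atom as in any row of the following table, with any predicate $T$ of the arity shown,
gives a clause of $\PR_0[\Pred]$. For \emph{loop}, we require that $\Equal\in\Pred_0$ and
that $V$ occurs only once in $C$.
\end{claim}

\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Edit & $S(U,V)$ becomes & Rule used & Instance of\\
\midrule
\textit{swap}        & $T(V,U)$                   & $P(X,Y)\leftarrow\True\land Q(Y,X)$           & $\mathfrak C$\\
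\textit{detach}      & $T(U,W)$, with $W$ not in $C$ & $P(X,Y)\leftarrow Q(X,Z)\land\True$        & $\mathfrak B$\\
\textit{loop}        & $T(U,U)$                   & $P(X,Y)\leftarrow Q(X,Y)\land\Equal(Y,X)$     & $\mathfrak C$\\
\textit{drop} (head) & $T(U)$                     & $P(X)\leftarrow Q(X,Y)\land\True$             & $\mathfrak A$\\
\textit{drop} (body) & $T(U)$, or a zero-ary $T$  & $P(X,Y)\leftarrow\overline Q(X,Y)\land\True$  & $\mathfrak C$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proof}
To edit a body atom, take $(P,Q)=(S,T)$ and resolve that atom with the head of the rule.
To edit the head, take $(P,Q)=(T,S)$ and resolve it with the $Q$-atom of the rule.

Except for \emph{loop}, the resolved atom of the rule has two distinct variables. The
unifier sends them to $U$ and $V$ and leaves $C$ unchanged, and the other atom of the rule
takes the place of $S(U,V)$ in the form shown. The \emph{loop} rule simplifies to
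$P(X,X)\leftarrow Q(X,X)$. Here the unifier sends $X$ and $V$ to $U$, which affects no
other atom of $C$ because $V$ occurs only once.
\end{proof}

Call a clause \emph{proper} if it has exactly two body atoms, and each of its three atoms
is binary with two distinct variables.

\begin{claim}\label{claim:proper}
Every proper clause $C$ belongs to $\PR_0[\Pred]$.
\end{claim}

\begin{proof}
We use induction on the number $n\ge2$ of variables of $C$. By \emph{swap}, we may order
the two arguments of each atom as we like.
\begin{itemize}
\item If $n=2$, all three atoms carry the same pair of variables, so $C$ is an instance of
$\mathfrak C$.
\item If $n\ge3$ and every variable occurs at least twice, then, as there are six argument
positions, $n=3$ and each variable is absent from exactly one atom. The atoms thus carry
the three different pairs of variables, so $C$ is an instance of $\mathfrak B$.
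\item Otherwise $n\ge3$ and some variable $W$ occurs only once, say in $S(U,W)$. Choose a
third variable $V$ of $C$ and replace this atom by $S(U,V)$. The new clause is proper and
has $n-1$ variables, so it belongs to $\PR_0[\Pred]$. Now \emph{detach} gives back $C$.
\qedhere
\end{itemize}
\end{proof}

\begin{claim}\label{claim:all}
We have $\mathcal U_\Pred\subseteq\PR_0[\Pred]$. If $\Equal\in\Pred_0$, then
$\mathcal F_\Pred\subseteq\PR_0[\Pred]$.
\end{claim}

\begin{proof}
Let $C\in\mathcal F_\Pred$, and pad its body to two atoms with $\True$. Fix a binary
predicate $S\ne\Equal$. Replace each atom of the form $T(U)$ or $T(U,U)$ by $S(U,W)$, and
each zero-ary atom by $S(W,W')$, using new variables $W,W'$ each time. The result is
proper, so it belongs to $\PR_0[\Pred]$ by Claim~\ref{claim:proper}. Undoing the
replacements one at a time, by \emph{drop} or \emph{loop}, gives back $C$. If
$C\in\mathcal U_\Pred$, then \emph{loop} is never used, so $\Equal$ is not needed.
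\end{proof}

It remains to pass to Horn closures, which only requires the familiar associativity of
resolution.

\begin{claim}\label{claim:closed}
For any set $\mathcal T$ of clauses, if $C,D\in\mathcal T^*$, then every resolvent
$C\odot D$ belongs to $\mathcal T^*$.
\end{claim}

\begin{proof}
Let $D\in\mathcal T_n$. We use induction on $n$, for all $C$ at once. The case $n=0$ is
the definition of $\mathcal T^*$. If $n>0$, then $D=D_1\odot D_2$, where one of $D_1,D_2$
is in $\mathcal T_{n-1}$ and the other is in $\mathcal T_0$. Resolving on the same two
atoms in the other order gives
\[
C\odot(D_1\odot D_2)=(C\odot D_1)\odot D_2,
\]
since both sides keep the same atoms and identify the same variables. Apply the induction
hypothesis to $D_1$ and then to $D_2$.
\end{proof}

By Claim~\ref{claim:closed}, $\PR_0[\Pred]$ contains the Horn closure of each of its
subsets. Claim~\ref{claim:all} therefore gives $(i)$ and the inclusion $\supseteq$ in
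$(ii)$. The inclusion $\subseteq$ holds because every instance of $\PR_0$ belongs to
$\mathcal F_\Pred$. This proves Theorem~\ref{thm:main}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We proved the expressivity theorem for $\PR_0$ from a table of one-step edits and a count
of six argument positions. The proof constructs a derivation for any given clause, and it
shows what each ingredient is for. The proto-rules $\mathfrak B$ and $\mathfrak C$ are the
only loopless multigraphs with three edges and minimum degree at least two. The proto-rule
$\mathfrak A$ is used only to obtain a unary head, and $\Equal$ only to repeat a variable
within an atom.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Remarks on the Conventions}\label{app:conventions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

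These remarks are not used in the proof. They explain why the conventions of
Section~\ref{sec:background} do not weaken the theorem.

\paragraph{Closure on both sides}
The main text of \citet{glanois} names the fragment itself on the right-hand side of
$(ii)$, while their formal statement has its Horn closure. The latter is the intended
reading, since resolving two instances of $\mathfrak B$ can already give three body atoms.

\paragraph{Constants}
No instance of $\PR_0$ contains a constant symbol, and resolution creates none. Hence
$(ii)$ can only concern clauses whose arguments are variables.

\paragraph{Built-in predicates}
The original proof uses both simplifications. Without them, every clause of
$\PR_0[\Pred]$ would have at least two body atoms. A duplicate-free clause containing
$\Equal$ may acquire a repeated variable when simplified, but it is then covered by
$(ii)$.

\paragraph{One binary predicate}
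The original reductions also resolve on auxiliary binary predicates, and one such
predicate is necessary. Without it, only $\mathfrak A$ has instances. After
simplification, their atoms have arity at most one, and no variable occurs in two body
atoms. Resolution preserves this, so $P(X)\leftarrow Q(X)\land R(X)$ could not be derived.

\paragraph{Bodies as sets}
With an unlimited supply of auxiliary predicates, reading bodies as sets gives the same
three hypothesis spaces, up to repeated atoms. A resolution step on sets removes all
copies of the resolved atom. On multisets, the extra copies can be removed by resolving
with $S(X)\leftarrow\True$ or $S(X,Y)\leftarrow\True$, which belong to all three generating
sets. Conversely, in a derivation on multisets, give each pair of atoms resolved against
each other its own new predicate. No resolved atom then has a copy, so the derivation is
also valid on sets.

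\end{document}
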